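# Delay Compensated Control of the Stefan Problem: A Short Stability Proof Without Backstepping

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a short proof of the main theorem of Koga, Bresch-Pietri and Krstic on the one-phase Stefan problem with a known actuator delay. The hypotheses are theirs: the liquid starts at or above the melting temperature, the past input is nonnegative, and the setpoint satisfies an energy restriction. For every positive gain, classical closed-loop solutions with $\mathcal H_1$ data stay physically valid and obey an exponential stability estimate in the $\mathcal H_1$ norm. The proof uses energy conservation, one integration by parts, and a cosine comparison function for the temperature gradient. It needs no backstepping transformation, and it gives a larger decay rate, which is independent of the delay.

**Keywords:** Stefan problem, time delay systems, exponential stability, comparison function, truncation method

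## 1. Introduction

### 1.1 Background

The one-phase Stefan problem describes melting by a heat equation on an interval whose endpoint, the liquid-solid interface, is driven by the temperature gradient. A basic control task is to bring the interface to a setpoint by heating the other endpoint, without letting the liquid cool below its melting temperature.

Petrus, Bentsman and Thomas [3] chose a feedback that makes the enthalpy error decay exponentially, and deduced asymptotic convergence of the temperature and the interface. Koga, Diagne and Krstic [2] obtained exponential stability in the $\mathcal H_1$ norm by backstepping. Koga, Bresch-Pietri and Krstic [1] extended that result to a delayed actuator. Later work on sampled-data control [4], actuator dynamics [5] and trajectory tracking [6] solves for the energy explicitly, but still uses backstepping to prove stability, and measures the temperature in $L_2$. We know of no earlier proof of the theorem of [1] that avoids backstepping.

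The proof in [1] uses two integral transformations, their inverses, and a further change of variable. A Lyapunov functional with three weighted terms is shown to satisfy $\dot V\le -bV+a\dot sV$, where $s$ is the interface position. An exponential weight removes the last term, and two norm equivalences lead back to the original variables.

### 1.2 Results and contributions

We reprove [1, Theorem 1] under the same assumptions, working in the original variables. Two observations replace the constructions above.

- The temperature gradient solves the heat equation with a Robin condition at the interface. This condition is dissipative when the interface advances, so the nonlinear term can be dropped from the estimate.
- The interface error needs no differential inequality. Once the input and the temperature are known to decay, it can be read off from the control law.

The ingredients are known. The explicit form of the input and its use for the physical constraints come from [1, 2], and we rederive both. Treating the energy first follows [3], and regarding the closed loop as an open loop follows [4]. Testing an equation with a positive part is Stampacchia's truncation method. Comparison and truncation are used for boundary inputs on fixed domains in [7, 8], and decaying cosine supersolutions are familiar in free boundary problems [9]. The contribution here is to apply these tools to the gradient, which gives the full $\mathcal H_1$ theorem directly. The separate result of [1] on delay mismatch is not treated.

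### 1.3 Organization

Sections 2 and 3 recall the model and state the theorem. Section 4 derives two identities, from which Section 5 obtains the physical constraints and Section 6 the stability estimate. Section 7 concludes.

## 2. Description of the Physical Process

The liquid occupies $[0,s(t)]$ and has temperature $T(x,t)$. The commanded heat flux $q_{\rm c}$ reaches $x=0$ after a delay $D>0$:

$$T_t=\alpha T_{xx},\qquad 0<x<s(t),\tag{1}$$

$$-kT_x(0,t)=q_{\rm c}(t-D),\qquad T(s(t),t)=T_{\rm m},\tag{2}$$

$$\dot s(t)=-\beta T_x(s(t),t).\tag{3}$$

Here $\alpha,\beta,k>0$ are material constants and $T_{\rm m}$ is the melting temperature. The data are $s(0)=s_0$, the profile $T(\cdot,0)=T_0\in\mathcal H_1(0,s_0)$, and the past input $q_{\rm c}|_{[-D,0)}\in\mathcal H_1(-D,0)$. The model is physically valid as long as

$$T(x,t)\ge T_{\rm m},\qquad 0\le x\le s(t).\tag{4}$$

**Assumption 1.** $s_0>0$, and $T_{\rm m}\le T_0(x)\le T_{\rm m}+H(s_0-x)$ on $(0,s_0)$ for some $H>0$.

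**Assumption 2.** $q_{\rm c}(t)\ge0$ for $-D\le t<0$.

**Remark 1 (solutions).** As in [1], the result is an estimate for classical solutions. We spell out the regularity, which the computations in [1] also presuppose.

- The interface $s$ is positive and continuous for $t\ge0$, and $C^1$ for $t>0$.
- The functions $T,T_x,T_{xx},T_{xt}$ are continuous for $0<x\le s(t)$, $t>0$. The functions $T,T_x$ are continuous up to $x=0$ for $t\ne0,D$.
- The profile $T(\cdot,t)-T_{\rm m}$, extended by zero, is continuous in $t\ge0$ with values in $\mathcal H_1(0,\infty)$.

By Lemma 1 below, the closed loop is a Stefan problem with a prescribed nonnegative flux. For the existence theory of that problem and the smoothness of its interface, see [10, 11].

## 3. Control Problem Statement

The goal is to steer $s$ to a setpoint $s_{\rm r}$ and $T$ to $T_{\rm m}$. The heat already in the liquid or in the actuator must be too small to melt the material as far as $s_{\rm r}$.

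**Assumption 3.** The setpoint satisfies

$$s_{\rm r}>s_0+\frac\beta k\int_{-D}^0q_{\rm c}(\theta)\,d\theta+\frac\beta\alpha\int_0^{s_0}(T_0-T_{\rm m})\,dx .$$

For $t\ge0$, the control law of [1] is

$$q_{\rm c}(t)=c\,\sigma(t),\qquad \sigma(t):=\frac k\beta\big(s_{\rm r}-s(t)\big)-\frac k\alpha\int_0^{s(t)}(T-T_{\rm m})\,dx-\int_{t-D}^tq_{\rm c}(\theta)\,d\theta .\tag{5}$$

Stability is measured by

$$\Xi(t):=\|T(\cdot,t)-T_{\rm m}\|^2_{\mathcal H_1(0,s(t))}+\big(s(t)-s_{\rm r}\big)^2+\int_{t-D}^t\big(q_{\rm c}^2+\dot q_{\rm c}^2\big)\,d\theta .\tag{6}$$

If the past input joins (5) continuously at $t=0$, the last term is $\|q_{\rm c}(t-\cdot)\|^2_{\mathcal H_1(0,D)}$, and $\Xi$ is exactly the quantity used in [1]. If there is a jump, that norm is infinite for $0<t<D$. We cover this case too, by reading $\dot q_{\rm c}$ in (6) as the almost everywhere derivative.

**Theorem 1.** *Let Assumptions 1–3 hold and let $c>0$ be arbitrary. Then every classical solution of (1)–(3), (5) satisfies the validity condition (4). Moreover, for every $\mu$ with*

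$$0<\mu\le c,\qquad \mu<\lambda:=\frac{\alpha\pi^2}{4s_{\rm r}^2},\tag{7}$$

*there is a constant $M$, depending only on $\alpha,\beta,k,c,D,s_{\rm r},\mu$, such that every such solution satisfies*

$$\Xi(t)\le M\,\Xi(0)\,e^{-2\mu t},\qquad t\ge0.\tag{8}$$

The exponent obtained in [1] is at most $\min\{c,\ \alpha/(8s_{\rm r}^2),\ 1/(2eD)\}$, whereas (8) allows every exponent below $2\min\{c,\lambda\}$. Sections 4–6 contain the proof.

## 4. Two Identities

Put $u=T-T_{\rm m}$ and $w_+=\max\{w,0\}$, and let $\|\cdot\|$ denote the norm of $L_2(0,s(t))$. Time derivatives are taken at $t\ne0,D$. The integrated statements extend across these two instants by continuity.

### 4.1 Energy conservation

By (1)–(3),

$$\frac k\alpha\frac d{dt}\int_0^{s(t)}u\,dx=ku_x(s(t),t)-ku_x(0,t)=-\frac k\beta\dot s(t)+q_{\rm c}(t-D).$$

Differentiating $\sigma$ therefore gives

$$\dot\sigma(t)=-q_{\rm c}(t).\tag{9}$$

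### 4.2 Truncation identity

Let $w_t=\alpha w_{xx}$ for $0<x<s(t)$. Leibniz's rule gives

$$\frac d{dt}\|w_+\|^2=\dot s\,w_+(s(t),t)^2+2\alpha\int_0^{s(t)}w_+w_{xx}\,dx,$$

and an integration by parts yields

$$\frac d{dt}\|w_+\|^2=-2\alpha\|(w_+)_x\|^2+\Big[w_+\,(2\alpha w_x+\dot s\,w)\Big]_{x=s(t)}-\Big[2\alpha\,w_+w_x\Big]_{x=0}.\tag{10}$$

Second derivatives of $u$ at $x=0$ are never needed. For (9), and for (10) with $w=-u$, one computes on $[\varepsilon,s(t)]$, integrates in time, and lets $\varepsilon\to0$. In the only other use of (10), $w_+$ vanishes near $x=0$.

## 5. Physical Constraints

The hypotheses of Theorem 1 are in force from here on.

**Lemma 1.** *For $t\ge0$, the input is $q_{\rm c}(t)=c\,\sigma(0)e^{-ct}>0$.*

*Proof.* By (5) and (9), $\dot\sigma=-c\sigma$. Assumption 3 says that $\sigma(0)>0$. ∎

**Lemma 2.** *For $t>0$, we have $u\ge0$, $\dot s\ge0$ and $s<s_{\rm r}$.*

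*Proof.* Take $w=-u$ in (10). The term at $x=s(t)$ vanishes because $u=0$ there. At $x=0$ we have $w_x=q_{\rm c}(t-D)/k\ge0$, by Assumption 2 and Lemma 1. Thus $\|w_+\|$ is nonincreasing. It is zero at $t=0$ by Assumption 1, so $u\ge0$.

Since $u(s(t),t)=0$, it follows that $u_x(s(t),t)\le0$, that is, $\dot s\ge0$. Finally, (5) can be written as

$$\frac k\beta\big(s_{\rm r}-s(t)\big)=\frac{q_{\rm c}(t)}c+\frac k\alpha\int_0^{s(t)}u\,dx+\int_{t-D}^tq_{\rm c}(\theta)\,d\theta,\tag{11}$$

and the right side is positive. ∎

## 6. Stability Analysis

### 6.1 Decay of the temperature gradient

Fix $\mu$ as in (7) and put $\kappa=\sqrt{\mu/\alpha}$, so that $\kappa s_{\rm r}<\pi/2$. We use Wirtinger's inequality: if $f\in\mathcal H_1(0,\ell)$ and $f(0)=0$, then $\int_0^\ell f_x^2\,dx\ge\frac{\pi^2}{4\ell^2}\int_0^\ell f^2\,dx$.

**Lemma 3.** *Let $G$ be a constant such that $|u_x(0,t)|<Ge^{-\mu t}$ for $t>0$. Then*

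$$\|u_x(\cdot,t)\|\le e^{-\lambda t}\|u_x(\cdot,0)\|+\frac{G\sqrt{s_{\rm r}}}{\cos(\kappa s_{\rm r})}\,e^{-\mu t}.\tag{12}$$

*Proof.* The function

$$B(x,t)=Ge^{-\mu t}\,\frac{\cos(\kappa(s_{\rm r}-x))}{\cos(\kappa s_{\rm r})}$$

solves $B_t=\alpha B_{xx}$, and satisfies $B>0$ and $B_x\ge0$ on $[0,s_{\rm r}]$. We apply (10) to $w=\pm u_x-B$, which solves the heat equation for either sign.

At $x=0$ we have $w<0$ by hypothesis. Hence $w_+$ vanishes nearby, and the last term of (10) is zero.

At $x=s(t)$, differentiating $u(s(t),t)=0$ gives the Robin condition $\alpha u_{xx}+\dot s\,u_x=0$. Hence $\alpha w_x+\dot s\,w=-(\alpha B_x+\dot sB)$ there. By Lemma 2,

$$w_+\,(2\alpha w_x+\dot s\,w)=-2w_+\,(\alpha B_x+\dot sB)-\dot s\,w_+^2\le0 .$$

Since $s<s_{\rm r}$, identity (10) and Wirtinger's inequality now give

$$\frac d{dt}\|w_+\|^2\le-2\alpha\|(w_+)_x\|^2\le-2\lambda\|w_+\|^2 .$$

The sum of $\|w_+\|^2$ over the two signs is $V:=\|(|u_x|-B)_+\|^2$. Therefore

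$$V(t)\le e^{-2\lambda t}V(0)\le e^{-2\lambda t}\|u_x(\cdot,0)\|^2 .$$

Estimate (12) follows from $\|u_x\|\le\sqrt V+\|B\|$. ∎

### 6.2 Decay of the full state

*Proof of Theorem 1.* Condition (4) is part of Lemma 2. To prove (8), put $N=\sqrt{\Xi(0)}$, which is positive because $s_0<s_{\rm r}$. Below, $C$ denotes constants that depend only on $\alpha,\beta,k,c,D,s_{\rm r},\mu$. We bound the three terms of (6).

*Input.* The embedding $\mathcal H_1(-D,0)\subset L_\infty(-D,0)$ bounds the past input by $CN$. Also $\sigma(0)\le\frac k\beta(s_{\rm r}-s_0)\le CN$. Lemma 1 and $\mu\le c$ then give

$$0\le q_{\rm c}(\theta)\le CNe^{-\mu\theta},\qquad\theta\ge-D.\tag{13}$$

In the last term of (6), the times $\theta<0$ contribute at most $N^2$, and they occur only when $t<D$. For $\theta>0$ we have $\dot q_{\rm c}=-cq_{\rm c}$. By (13), that term is thus at most $CN^2e^{-2\mu t}$.

*Temperature.* By (2) and (13), Lemma 3 applies with $G=CN$ for a large enough $C$. It gives $\|u_x\|\le CNe^{-\mu t}$. Since $u(s(t),t)=0$, we also have

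$$0\le u(x,t)\le\sqrt{s_{\rm r}}\,\|u_x\|\le CNe^{-\mu t}.\tag{14}$$

So the first term of (6) is at most $CN^2e^{-2\mu t}$.

*Interface.* Inserting (13) and (14) into (11) gives $0<s_{\rm r}-s(t)\le CNe^{-\mu t}$.

Together these three bounds prove (8). ∎

## 7. Conclusions

The delay compensated feedback generates a positive, exponentially decaying heat flux. Identity (10), applied to the temperature, shows that the model stays valid and the interface never recedes. Applied to the gradient, the same identity gives $\mathcal H_1$ decay, and the control law then bounds the interface error.

The delay affects the constant $M$ but not the rate. When $c<\lambda$, the exponent $2c$ is attained in (8), and Lemma 1 shows that it cannot be improved.
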